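# A Short Route to the Limit Theorems for Markovian U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertail and Clémençon showed that a U-statistic of a regenerative Markov chain agrees, up to $O_{\mathbb P}(n^{-1})$, with a U-statistic of the regeneration blocks. From this they derived a strong law, a central limit theorem, a law of the iterated logarithm and a Berry–Esseen bound. We give short proofs of these five results under slightly weaker assumptions. One counting argument and one martingale variance estimate give the first four. The Berry–Esseen bound needs, in addition, one generating function and a division of the time axis into three intervals. No limit theorem for U-statistics and no earlier Berry–Esseen theorem is used. We also show that the mean square version of the approximation is false without a further moment condition.

**Keywords and phrases:** Markov chain, regeneration, U-statistics, Hoeffding decomposition, limit theorems, Berry–Esseen inequality.

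**AMS Mathematics Subject Classification:** 60F05, 60J05, 60K05, 62M05.

## 1 Introduction

Limit theorems for U-statistics of dependent data are usually obtained by showing that the degenerate part of the Hoeffding decomposition [9] is negligible. This was done under absolute regularity in [14], and under quantitative ergodicity conditions in [7]. Rates of normal approximation for mixing sequences appear in [1]. Bertail and Clémençon [2] replaced mixing conditions by moment conditions on the regeneration blocks of a Markov chain. For related work on U-statistics stopped at renewal times, see [10].

The argument of [2] first passes to the blocks, by means of Rosenthal's and Doob's inequalities. It then applies the i.i.d. theory of U-statistics to a random number of blocks, one theorem at a time. Its Berry–Esseen bound further involves a partition according to the regeneration pattern, and a perturbation lemma that is not valid (see Remark 4). Even for sample means, the results of [3, 8] do not cover the assumptions of [2]. They rest on a semi-local limit theorem in two dimensions, and need a third moment of the return time to reach the rate $n^{-1/2}$. Only two moments are assumed in [2].

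Our aim is to obtain the main results of [2] directly. We perform the Hoeffding decomposition on the state space, as in [7, 14], *before* cutting the path into blocks. The linear part is then an ordinary additive functional. The degenerate part is a martingale, up to diagonal and boundary terms that are controlled by counting. This yields an almost sure linearization, from which the three limit theorems follow at once.

For the rate, we treat the linear part with the generating function of the renewal equation, in the manner of Feller's theory of recurrent events [5]. We then split the degenerate part into three pieces, each of which ignores one third of the sample. This splitting device is used for independent data by Liu, Liu, Shao, Shi and Xu [11, §3.1]. We carry it over to Markov chains by conditioning on the first and last regenerations in each third.

Section 2 fixes the framework and Section 3 states the results. Section 4 contains the counterexample to the mean square approximation. All proofs are given in the Appendix.

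## 2 Theoretical background

### 2.1 Notation and assumptions

Let $X$ be a positive Harris recurrent chain with initial law $\nu$, invariant law $\mu$ and accessible atom $A$. It may be periodic. As in [2], a chain satisfying a one-step minorization condition is brought into this framework by Nummelin splitting [13]. We write $\mathbb P$ for $\mathbb P_\nu$, and $\mathbb P_A$ for the law of the chain started in $A$. Time intervals are sets of integers. The constants $c,C>0$ depend only on the law of the chain and on the kernel.

Let $1\le T_0<T_1<\cdots$ be the times of the visits to $A$, and put $T_{-1}=0$. The block $\mathcal B_k$ is the path on $J_k=(T_{k-1},T_k]$, and $\ell_k$ is its length. The blocks are independent, and those with $k\ge1$ are identically distributed. With $\alpha=\mathbb E\ell_1$, Kac's formula [12, Theorem 10.2.2] reads
$$\mathbb E\sum_{i\in J_1}\varphi(X_i)=\alpha\,\mu(\varphi)\tag{1}$$
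for nonnegative or $\mu$-integrable $\varphi$. Let $\kappa(t)$ be the index of the block containing time $t$, with $\kappa(0)=0$. Then $\kappa(n)\le n$, and $\kappa(n)/n\to1/\alpha$ almost surely.

For a symmetric measurable kernel $u$ and an interval $I$, set
$$u_{kl}=\sum_{i\in J_k,\,j\in J_l}u(X_i,X_j),\qquad \bar u_{kl}=\sum_{i\in J_k,\,j\in J_l}|u(X_i,X_j)|,\qquad \Sigma_u(I)=\sum_{i,j\in I,\ i<j}u(X_i,X_j).$$
We call $u$ *admissible* if $\bar u_{00},\bar u_{11}\in L^1$ and $\bar u_{01},\bar u_{12}\in L^2$. The following assumptions hold throughout.

**H₁** (Block lengths.) $\ell_0,\ell_1\in L^2$.

**H₂** (Block sums.) The kernel $h$ is admissible.

These are the conditions $\mathbf A_0$–$\mathbf A_2$ of [2] with $q=k=l=2$, except that [2] also requires $\bar h_{00},\bar h_{11}\in L^2$. We study
$$U_n=\binom n2^{-1}\Sigma_h((0,n]),\qquad n\ge2,$$
as an estimator of $\mu(h)=\iint h\,d\mu\,d\mu$. This integral converges absolutely by (1). Constants are admissible by **H₁**, so we replace $h$ by $h-\mu(h)$ and assume that $\mu(h)=0$.

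### 2.2 The Hoeffding decomposition

Define
$$f(x)=\int h(x,y)\,\mu(dy),\qquad g(x,y)=h(x,y)-f(x)-f(y),$$
$$S_n=\sum_{i=1}^nf(X_i),\qquad \xi_k=\sum_{i\in J_k}f(X_i),\qquad\bar\xi_k=\sum_{i\in J_k}|f(X_i)|.$$
By (1),
$$\alpha\sum_{i\in J_k}\int|h(X_i,y)|\,\mu(dy)=\mathbb E[\bar h_{k,k+1}\mid\mathcal B_k].$$
Hence $f$ is almost surely well defined along the path, and $\bar\xi_k\in L^2$. Moreover,
$$\bar g_{kl}\le\bar h_{kl}+\bar\xi_k\ell_l+\ell_k\bar\xi_l .$$
So $g$ is admissible, by independence when $k\neq l$ and by Cauchy–Schwarz when $k=l$. Formula (1) also gives
$$\mathbb E\xi_1=0,\qquad \mathbb E[g_{12}\mid\mathcal B_1]=\mathbb E[g_{12}\mid\mathcal B_2]=0.\tag{2}$$
Finally, we have the identity
$$\frac n2\,U_n=S_n+\frac{\Sigma_g((0,n])}{n-1}.\tag{3}$$
Put $\gamma^2=\mathbb E\xi_1^2/\alpha$ and $\sigma=2\gamma$. The function $h_1$ of [2] equals $\alpha f$, so $\sigma^2$ is the variance $\sigma^2(h)$ of that paper, and its assumption $\mathbf A_5$ says that $\sigma>0$.

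### 2.3 Classical tools

Besides the i.i.d. strong law and the convergence of $L^2$-bounded martingales, we use the following textbook results.

- **Anscombe; Hartman–Wintner.** Let the $\xi_k$ be i.i.d. and centred, with variance $v\in(0,\infty)$. If $N_n/n\to a\in(0,\infty)$ in probability, then $n^{-1/2}\sum_{k=1}^{N_n}\xi_k\Rightarrow\mathcal N(0,av)$. Also, $\limsup_m(2vm\log\log m)^{-1/2}\sum_{k=1}^m\xi_k=1$ almost surely.

- **The renewal theorem** [5, Ch. XIII]. Let $d$ be the greatest common divisor of the support of $\ell_1$. Then $\mathbb P_A(X_{md}\in A)\to d/\alpha$. In particular, the nonzero values of $\mathbb P_A(X_m\in A)$ are bounded away from zero.

- **Esseen's smoothing inequality** [6, §XVI.3]. If $Y$ has characteristic function $\psi$ and $b,\varepsilon>0$, then
$$\sup_y|\mathbb P(Y\le y)-\Phi(y/b)|\le\int_{-\varepsilon}^{\varepsilon}\frac{|\psi(t)-e^{-b^2t^2/2}|}{|t|}\,dt+\frac4{\varepsilon b},$$
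where $\Phi$ is the standard normal distribution function.

## 3 Asymptotic theory

### 3.1 Consistency and asymptotic normality

Let $l_n$ be the number of visits to $A$ in $(0,n]$. The error in the regenerative approximation of [2] is
$$W_n=U_n-\binom n2^{-1}\sum_{1\le k<l\le l_n-1}h_{kl}.$$

**Proposition 1** (Regenerative and linear approximations). *Under* **H₁**–**H₂**, *both $W_n$ and $U_n-2S_n/n$ are $O(n^{-1})$ in $L^1$ and $o(n^{-1/2})$ almost surely.*

This contains the $O_{\mathbb P}(n^{-1})$ equivalence announced in [2], as well as its Proposition 4(i). The next statement contains its Theorems 5, 6 and 9.

**Theorem 2** (Limit theorems). *Under* **H₁**–**H₂**, *$U_n\to\mu(h)$ almost surely. If $\sigma>0$, then*
$$\sqrt n\,(U_n-\mu(h))\Rightarrow\mathcal N(0,\sigma^2)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\sqrt n\,(U_n-\mu(h))}{\sqrt{2\sigma^2\log\log n}}=1\quad\text{a.s.}$$

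### 3.2 Rate of convergence

**Theorem 3** (Berry–Esseen bound). *Assume* **H₁**–**H₂**, *$\sigma>0$ and $\mathbb E|\xi_1|^3<\infty$. There is $K<\infty$ such that, for all $n\ge2$,*
$$\sup_{x\in\mathbb R}\left|\mathbb P\left\{\sqrt n\,\sigma^{-1}(U_n-\mu(h))\le x\right\}-\Phi(x)\right|\le Kn^{-1/2}.$$

This contains Theorem 12 of [2], which assumes a fifth moment of $\xi_1$ and a third moment of $\xi_0$.

**Remark 4** (On perturbation bounds). Lemma 20 of [2] asserts that adding an arbitrary variable $\Delta$ increases the Kolmogorov distance to $\Phi$ by at most $8\|\Delta\|_2$. It derives from an inequality refuted by Chen and Shao [4, Example 4.1], and is itself false. Indeed, let $L$ be standard normal and $\Delta=-L\,\mathbb I_{\{|L|\le\delta\}}$. Then $L+\Delta$ has an atom with mass of order $\delta$, while $\|\Delta\|_2\le\delta^{3/2}$. A proof of Theorem 3 must therefore use the structure of the remainder as well as its size.

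**Remark 5** (On the constant). Our $K$ depends on the law of $\ell_1$ beyond its moments, through the renewal theorem and through (8) below. We do not claim a constant depending on moments alone, and we do not address the bootstrap results of [2].

## 4 An illustrative counterexample

Proposition 4(ii) of [2] states that $\mathbb EW_n^2=O(n^{-2})$. This fails under the assumptions made there, which is why Proposition 1 is stated in $L^1$.

Consider a chain on $\mathbb Z$ with $A=\{0\}$ and $X_0=0$. From $0$ it jumps to $\pm(L-1)$, where the sign is fair and independent of $L$, and $\mathbb P(L=j)$ is proportional to $j^{-4}$ for $j\ge1$. From any other state it moves one step towards $0$. Take
$$h(x,y)=\mathbb I_{\{x=0\}}\operatorname{sgn}y+\mathbb I_{\{y=0\}}\operatorname{sgn}x .$$
Then $\mu(h)=0$, each $\ell_k$ has the law of $L$, and $\bar h_{kl}=\ell_k+\ell_l-2$ for all $k,l$. Thus $\mathbf A_0$–$\mathbf A_2$ hold with exponent 2.

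We have $\Sigma_h((0,n])=l_n\sum_{i\le n}\operatorname{sgn}X_i$. Given the block lengths, $\binom n2W_n$ is a linear form in the independent signs of the blocks. The sign of the unfinished block has coefficient $l_na_n$, where $a_n$ is the time elapsed since the last visit to $0$. Hence
$$n^2\,\mathbb EW_n^2\ge4\,\mathbb E(l_na_n/n)^2 .$$
Now $l_n/n\to1/\alpha$, and the renewal theorem gives $\mathbb P(a_n=j)\to\mathbb P(L>j)/\alpha$. This limit law has infinite second moment. By Slutsky's and Fatou's lemmas, $n^2\mathbb EW_n^2\to\infty$.

Remark 7 gives a condition that restores the mean square bound.

## Appendix - Technical proofs

### Proof of Proposition 1

Let $0\le s<t\le n$, $p=\kappa(s)$ and $q=\kappa(t)$. The blocks strictly between $p$ and $q$ lie inside $(s,t]$. Hence, for $q'=q$ or $q'=q-1$,
$$\Big|\Sigma_u((s,t])-\sum_{p<k<l\le q'}u_{kl}\Big|\le\Delta_u(s,t):=\sum_{p\le k\le q}\bar u_{kk}+\sum_{p<l\le q}\bar u_{pl}+\sum_{p<l<q}\bar u_{ql}.\tag{4}$$

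**Lemma 6** (Diagonal and boundary terms). *If $u$ is admissible, then $\mathbb E\Delta_u(s,t)\le Cn$, and $\Delta_u(0,n)=o(n^{3/2})$ almost surely.*

*Proof.* The first claim is a form of the inspection paradox. Fix a time $r$ and an index $l\ge1$. For $k\ge1$, the event $\{\kappa(r)=k\}$ is $\{r-\ell_k\le T_{k-1}<r\}$. If $k\ne l$, then $\mathcal B_k$ is independent of $(T_{k-1},\mathcal B_l)$. In $\mathbb E[\bar u_{kl};\,\kappa(r)=k]$ we may therefore replace $\mathcal B_k$ by one independent copy $\mathcal B'$, of length $\ell'$, the same for all such $k$.

At most $\ell'$ of the distinct integers $T_{k-1}$ lie in $[r-\ell',r)$. Summing over $k$, and adding the term $k=0$, we get
$$\mathbb E\big[\bar u_{\kappa(r),l};\ \kappa(r)\ne l\big]\le\mathbb E\bar u_{01}+\mathbb E[\ell_1\bar u_{12}].\tag{5}$$
The right side is finite by Cauchy–Schwarz. Summing (5) over $l\le n$ and $r\in\{s,t\}$ bounds the means of the last two sums in (4) by $Cn$. The first sum has mean at most $\mathbb E\bar u_{00}+n\mathbb E\bar u_{11}$.

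Now take $(s,t)=(0,n)$, so that $p=0$, $q\le n$ and $q\to\infty$. The first two sums in (4) are $O(q)$ almost surely, by the strong law (applied conditionally on $\mathcal B_0$ for the second). For the third, regard $q$ as a deterministic index and fix $\varepsilon>0$. Then
$$q^{-3/2}\sum_{0<l<q}\bar u_{ql}\le\varepsilon+Z_q,\qquad Z_q=q^{-3/2}\sum_{0<l<q}\bar u_{ql}\,\mathbb I_{\{\bar u_{ql}>\varepsilon\sqrt q\}}.$$
Since $\sum_{q<x^2}q^{-1/2}\le2x$, we have $\sum_q\mathbb EZ_q\le2\,\mathbb E\bar u_{12}^2/\varepsilon$. Hence $Z_q\to0$ almost surely. ∎

**Remark 7** (Mean square bound). Suppose that the centred kernel also satisfies $\bar h_{00},\bar h_{11}\in L^2$ and $\mathbb E[\ell_1\bar h_{12}^2]<\infty$. Apply Cauchy–Schwarz to the at most $3n+1$ terms of $\Delta_h(0,n)$, and use the proof of (5) with $\bar h_{kl}^2$ in place of $\bar u_{kl}$. This gives $\mathbb E\Delta_h(0,n)^2\le Cn^2$, and hence $\mathbb EW_n^2=O(n^{-2})$ by (4).

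**Lemma 8** (Degenerate part). *For every interval $I\subset(0,n]$, $\mathbb E|\Sigma_g(I)|\le Cn$. Moreover, $\Sigma_g((0,n])=o(n^{3/2})$ almost surely.*

*Proof.* By (4) and Lemma 6, it suffices to treat $M=\sum_{p<k<l\le q}g_{kl}$. Let $\mathcal F_k=\sigma(\mathcal B_0,\dots,\mathcal B_k)$. The indicator
$$e_k=\mathbb I_{\{p<k\le q\}}=\mathbb I_{\{s\le T_{k-1}<t\}},\qquad k\ge1,$$
is $\mathcal F_{k-1}$-measurable, and
$$M=\sum_{l=1}^ne_lY_l,\qquad Y_l=\sum_{0<k<l}e_kg_{kl}.$$
By (2), the $e_lY_l$ are martingale differences for $(\mathcal F_l)$. For fixed $l$, the terms of $Y_l$ are martingale differences for $(\mathcal F_k\vee\sigma(\mathcal B_l))_{k<l}$. Therefore $\mathbb EY_l^2\le l\,\mathbb Eg_{12}^2$ and $\mathbb EM^2\le n^2\,\mathbb Eg_{12}^2$.

The same computation with all $e_k=1$ shows that $\sum_ll^{-3/2}\sum_{0<k<l}g_{kl}$ is an $L^2$-bounded martingale series, so it converges almost surely. Kronecker's lemma gives $\sum_{0<k<l\le q}g_{kl}=o(q^{3/2})$ almost surely. ∎

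Since $l_n-1$ equals $\kappa(n)$ or $\kappa(n)-1$, inequality (4) gives $\binom n2|W_n|\le\Delta_h(0,n)$. The claims about $W_n$ thus follow from Lemma 6. Those about $U_n-2S_n/n$ follow from (3) and Lemma 8. ∎

### Proof of Theorem 2

The variables $\bar\xi_k$, $k\ge1$, are i.i.d. and square integrable, so $\bar\xi_k=o(\sqrt k)$ almost surely by Borel–Cantelli. Also $|S_n-\sum_{k=1}^{\kappa(n)}\xi_k|\le\bar\xi_0+\bar\xi_{\kappa(n)}$. Proposition 1 therefore yields
$$\sqrt n\,U_n=\frac2{\sqrt n}\sum_{k=1}^{\kappa(n)}\xi_k+o(1)\quad\text{a.s.}$$
The index $\kappa(n)\sim n/\alpha$ runs through all the nonnegative integers. The three assertions now follow from the strong law, Anscombe's theorem and the Hartman–Wintner theorem. ∎

### Proof of Theorem 3

**Lemma 9** (Linear part). *Under both $\mathbb P_A$ and $\mathbb P$, the distribution function of $S_m/(\gamma\sqrt m)$ is uniformly within $Cm^{-1/2}$ of $\Phi$, for all $m\ge1$.*

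*Proof.* We first work under $\mathbb P_A$. Write $\tau=T_0$, $\xi=S_\tau$ and $\bar\xi=\bar\xi_0$, and note that $\mathbb E_A[\tau\bar\xi]<\infty$. For $|t|\le1$ and $|z|<1$, put $\rho=e^{-\gamma^2t^2/2}$, $\psi_m=\mathbb E_Ae^{\mathrm itS_m}$ and
$$F(z)=\mathbb E_A\big[z^\tau e^{\mathrm it\xi}\big],\qquad Q(z)=\mathbb E_A\sum_{0\le j<\tau}z^je^{\mathrm itS_j}.$$
Conditioning on the first block gives $\sum_{m\ge0}\psi_mz^m=Q/(1-F)$. Hence
$$D(z):=\sum_{m\ge0}(\psi_m-\rho^m)z^m=\frac{N(z)}{(1-F(z))(1-\rho z)},\tag{6}$$
where
$$N(z)=(1-\rho z)Q(z)-1+F(z)=\mathbb E_A\sum_{j=1}^\tau z^j\big(e^{\mathrm itS_j}-\rho\,e^{\mathrm itS_{j-1}}\big).$$
Set $w=t^2+|1-z^d|$, with $d$ as in §2.3. Since $|1-\rho z|\ge1-\rho\ge ct^2$ and $|1-z|\le2|1-\rho z|$, we have
$$w\le C(t^2+|1-z|)\le C|1-\rho z| .$$

*The numerator.* The second expression for $N$ gives
$$|N'(z)|\le|t|\,\mathbb E_A[\tau\bar\xi]+(1-\rho)\,\mathbb E_A\tau^2.$$
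The first gives $N(1)=O(|t|^3)$, because
$$1-\rho=\tfrac12\gamma^2t^2+O(t^4),\qquad Q(1)=\alpha+O(|t|),\qquad1-F(1)=\tfrac12\alpha\gamma^2t^2+O(|t|^3).$$
Consequently,
$$|N'(z)|\le C|t|,\qquad|N(z)|\le C|t|\,(t^2+|1-z|)\le C|t|\,|1-\rho z|.\tag{7}$$

*The denominator.* We have
$$1-\mathbb E_Az^\tau=(1-z^d)\sum_{j\ge0}\mathbb P_A(\tau>jd)\,z^{jd}.$$
The last series is continuous on the closed unit disc and has no zero there. Indeed, it equals $\alpha/d$ when $z^d=1$, while $\mathbb E_Az^\tau=1$ forces $z^\tau=1$ almost surely, and so $z^d=1$. By compactness, $|1-\mathbb E_Az^\tau|\ge c|1-z^d|$.

Next, since $|1-z^\tau|\le\tau|1-z^d|$,
$$\begin{aligned}1-F(z)&=(1-\mathbb E_Az^\tau)+(1-F(1))-\mathbb E_A\big[(1-z^\tau)(1-e^{\mathrm it\xi})\big]\\&=(1-\mathbb E_Az^\tau)+\tfrac12\alpha\gamma^2t^2+O(|t|w).\end{aligned}$$
In the last line, the first term has nonnegative real part and the second is nonnegative. The modulus of their sum is thus at least the modulus of each, hence at least $cw$. For some fixed $\varepsilon\in(0,1]$, we obtain
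$$|1-F(z)|\ge cw\qquad(|t|\le\varepsilon).\tag{8}$$

*The coefficients.* Differentiate (6), and use (7), (8) and $|F'|\le\alpha$. This gives $|D'(z)|\le C|t|/w^2$ for $|t|\le\varepsilon$. On the circle $|z|=e^{-1/m}$ we have $w\ge c(t^2+1/m+|\theta|)$, where $\theta\in[-\pi,\pi]$ is the argument of $z^d$. Cauchy's formula for the coefficient of $z^{m-1}$ in $D'$ yields
$$|\psi_m-\rho^m|\le\frac{C|t|}m\int_{-\pi}^{\pi}\frac{d\theta}{(t^2+1/m+|\theta|)^2}\le\frac{C|t|}{1+mt^2}.$$
As $\int_{\mathbb R}(1+mt^2)^{-1}dt=\pi/\sqrt m$, the smoothing inequality proves the lemma under $\mathbb P_A$.

Under $\mathbb P$, discard the event $\{T_0>m/2\}$, which has probability $O(1/m)$, and condition on $\mathcal B_0$. By the case just proved,
$$\mathbb P(S_m\le y\mid\mathcal B_0)=\Phi\Big(\frac{y-\xi_0}{\gamma\sqrt{m-T_0}}\Big)+O\Big(\frac1{\sqrt m}\Big)=\Phi\Big(\frac y{\gamma\sqrt m}\Big)+O\Big(\frac{1+|\xi_0|}{\sqrt m}+\frac{T_0}m\Big).$$
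The second equality holds because $\Phi'(x)$ and $x\Phi'(x)$ are bounded. Taking expectations completes the proof. ∎

**Lemma 10** (Windows of random width). *Let $I\subset(0,n]$ be an interval with at least $n/4$ points. If $Z\ge0$ is a function of $(X_i)_{i\notin I}$, then*
$$\sup_y\mathbb P(|S_n-y|\le Z)\le C(1+\mathbb EZ)/\sqrt n .$$

*Proof.* Let $G$ be the event that the chain visits $A$ during $I$, and that its first and last visit times $a,b\in I$ satisfy $b-a\ge n/12$. This event occurs whenever $\ell_0,\dots,\ell_n\le n/12$. So $\mathbb P(G^c)\le C/n$, by Chebyshev's inequality and **H₁**.

On $G$, condition on $a$, on $b$ and on the path outside $(a,b]$, and put $m=b-a$. This fixes $Z$ and $S_n-(S_b-S_a)$. The only constraint that the values of $a$ and $b$ place on the segment $(X_{a+1},\dots,X_b)$ is that it ends in $A$. Since $A$ is an atom, the segment has the conditional law of $(X_1,\dots,X_m)$ under $\mathbb P_A(\,\cdot\mid X_m\in A)$.

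By the renewal theorem and Lemma 9, for all real $x$ and all $v\ge0$,
$$\mathbb P_A\big(|S_m-x|\le v\ \big|\ X_m\in A\big)\le C\,\mathbb P_A(|S_m-x|\le v)\le C(1+v)/\sqrt m .$$
Take $v=Z$, use $m\ge n/12$, and integrate. ∎

We can now conclude. By enlarging $K$, we may assume $n\ge12$. Divide $(0,n]$ into consecutive intervals $I_1,I_2,I_3$, each with at least $n/4$ points, and set
$$V_3=\Sigma_g(I_1\cup I_2),\qquad V_1=\Sigma_g(I_2\cup I_3)-\Sigma_g(I_2),\qquad V_2=\Sigma_g((0,n])-V_1-V_3 .$$
Thus $V_2$ is the sum of $g(X_i,X_j)$ over $I_1\times I_3$. Each $V_k$ depends only on observations outside $I_k$, and $\mathbb E|V_k|\le Cn$ by Lemma 8.

By (3), if exactly one of the events $\{nU_n/2\le y\}$ and $\{S_n\le y\}$ occurs, then $|S_n-y|\le3|V_k|/(n-1)$ for some $k$. Lemma 10 gives
$$\big|\mathbb P(nU_n/2\le y)-\mathbb P(S_n\le y)\big|\le\sum_{k=1}^3\mathbb P\Big(|S_n-y|\le\frac{3|V_k|}{n-1}\Big)\le\frac C{\sqrt n}.$$
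Take $y=\gamma x\sqrt n$, recall that $\sigma=2\gamma$, and apply Lemma 9. ∎
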